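# THE PRICE OF GAUSSIAN GEOMETRY IN CLIP: AN EXACT TRADEOFF BETWEEN UNIFORMITY AND RETRIEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent objectives push image and text embeddings towards an isotropic Gaussian law, and experiments suggest that this harms retrieval. We ask whether a better loss could avoid the harm, and prove that in general none can. For data with HGR maximal correlation at most $\rho$ and content entropy at most $H$, Gaussian embeddings of any dimension retrieve reliably from at most $e^{(\kappa(\rho)+o(1))H}$ candidates, where
$$\kappa(\rho)=\sup_{0<s<1}\frac{\log(1-\rho^2s^2)}{\log(1-s)}\le\rho^2 .$$
The constant is attained on data for which minimizers of the CLIP loss retrieve from $e^{(1-o(1))H}$ candidates. We also find the exact exponent when only the Wang–Isola uniformity loss is required to be nearly optimal, over an explicit range of temperatures. For arbitrary data, we characterize the best Gaussian retrieval, up to a universal factor in the exponent, through the tails of one-dimensional projections. This gives a loss that attains it up to such a factor. Finally, approximate Gaussianity of projections, with no control of their tails, costs asymptotically nothing.

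## 1 INTRODUCTION

Uniformity on the sphere is a standard design goal for contrastive representations (Wang & Isola, 2020). Its Euclidean counterpart, the isotropic Gaussian, has been proposed as the best embedding law for downstream prediction (Balestriero & LeCun, 2025). CLIP (Radford et al., 2021) is far from this geometry, yet it retrieves very well.

Anonymous (2026) fine-tuned CLIP with a prototype objective whose ideal optimum is aligned and uniform. The embeddings became much more Gaussian, and retrieval fell behind that of the CLIP loss. That work suggested that the two goals partly compete, and asked for a loss that achieves both. The underlying question concerns all losses at once: how well can Gaussian embeddings retrieve?

The answer rests on a simple mechanism. The two modalities share a limited amount of content, and this content cannot fill a Gaussian. Each encoder must fill the rest with variation that the other cannot predict, which lowers the score of matched pairs. Meanwhile, uniformity fixes the scores of the distractors. We compute both effects exactly at the exponential scale.

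**Contributions.**

- We determine the largest retrieval exponent compatible with uniformity at a given temperature, in terms of the maximal correlation and the entropy per dimension (Section 3.2).
- We prove a sharp ceiling for Gaussian embeddings that holds in every dimension, and show that CLIP minimizers can exceed it by an exponential factor (Section 3.3).
- For every data distribution, we characterize Gaussian retrieval by a worst-case form of the CLIP repelling term. We also show that projections can be made approximately Gaussian at a vanishing cost (Section 3.4).

All proofs appear in the appendices.

## 2 RELATED WORK

**Uniform and Gaussian representations.** Wang & Isola (2020) introduced the uniformity loss, and Wang & Liu (2021) observed that it can conflict with semantic structure. Betser et al. (2026) and Anonymous (2026) bound alignment by the maximal correlation $\rho$ and derive Gaussian projections from uniformity. The bound $\rho$ alone allows the gallery to grow exponentially with the dimension. Klindt et al. (2026) find the best Gaussian alignment when the latent variables are themselves Gaussian. Zhao et al. (2026) compare Gaussian regularizers with kernel uniformity. We instead ask how much retrieval the constraint leaves available.

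**Limits of retrieval.** Weller et al. (2025) and Bangachev et al. (2026) study limits imposed by a small dimension. Our ceiling persists however large the dimension is. Without geometric constraints, the retrieval exponent of memoryless data is the mutual information (Willems et al., 2003).

**Constrained source coding.** The factor $1-e^{-2h}$ below comes from Gaussian rate–distortion theory, and it also governs output-constrained coding without common randomness (Xie et al., 2024). Our exponent for exactly Gaussian embeddings has the same form as an achievable rate of Westover & O'Sullivan (2008) for recognizing compressed Gaussian patterns. Their sources are Gaussian and their codes have limited entropy. Here these roles are exchanged, and the bound holds for all sources.

**Subgaussian comparison.** Our construction of Gaussian encoders uses the convex-order theorem of van Handel (2025), which builds on work of Talagrand and Liu, and the log-concave martingale coupling of Hua, Song & Tudose (2026). The coupling is theirs. We use it to preserve individual retrieval scores.

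## 3 POPULATION ANALYSIS OF UNIFORMITY AND RETRIEVAL

### 3.1 Preliminaries

The data are a random pair $(X,Y)$ in standard Borel spaces. An *encoder* is a Borel function of its own input and of a fresh private random seed. Our upper bounds therefore also cover deterministic encoders. Let $x,y\in\mathbb S^{d-1}$, $d\ge2$, be the two embeddings, with laws $\mu_I,\mu_T$. The recall against $N$ independent distractors $y_j\sim\mu_T$ is
$$\mathrm{Rec}_N=\mathbb P\Big(\langle x,y\rangle>\max_{1\le j\le N}\langle x,y_j\rangle\Big).$$

The Hirschfeld–Gebelein–Rényi (HGR) maximal correlation is the supremum of the correlations between a function of $X$ and a function of $Y$. We say that the data belong to $\mathcal D(\rho,H)$ if two conditions hold:

- their maximal correlation is at most $\rho$;
- there are discrete *contents* $A=A(X)$ and $B=B(Y)$, each of entropy at most $H$ nats, such that $X-A-B-Y$ is a Markov chain.

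Write $\sigma_d$ for the uniform law on $\mathbb S^{d-1}$. We call the encoders *Gaussian* if $\mu_I=\mu_T=\sigma_d$. These are exactly the normalizations of encoders with law $\mathcal N(0,I_d)$, since the seed can supply the radius.

To measure approximate uniformity, set
$$\mathcal E_\beta[\mu]=\iint e^{\beta\langle u,v\rangle}d\mu(u)\,d\mu(v),\qquad \Phi_d(\beta)=\mathcal E_\beta[\sigma_d],\qquad \mathrm{ex}_\beta(\mu)=\frac{\mathcal E_\beta[\mu]}{\Phi_d(\beta)}-1 .$$
Then $\log(1+\mathrm{ex}_\beta)$ is the excess of the Wang–Isola loss with kernel $e^{-\beta\|u-v\|^2/2}$ over its minimum. For $0<b<\infty$, a sequence of encoder pairs with $d\to\infty$ is *$b$-uniform* if $\mathrm{ex}_{bd}(\mu_I)$ and $\mathrm{ex}_{bd}(\mu_T)$ tend to zero. It is *$\infty$-uniform* if the encoders are Gaussian.

### 3.2 The uniformity–retrieval tradeoff

Define
$$r(t)=-\tfrac12\log(1-t^2),\qquad \varphi(b)=\max_{0\le t<1}\{bt-r(t)\},\qquad t_b=\varphi'(b)=\frac{\sqrt{1+4b^2}-1}{2b}.$$
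The entropy per dimension needed to spend a fraction $s$ of the squared norm on content will turn out to be
$$J_b(s)=bs+\varphi(b(1-s))-\varphi(b)=\int_{1-s}^1\frac{t_{bv}}{1+t_{bv}}\,\frac{dv}{v}.$$
This function is convex and strictly increasing in $s$. As $b\to\infty$ it increases to $J_\infty(s)=-\frac12\log(1-s)$. Put $t_\infty=1$ and
$$s_b(h)=\max\{s\in[0,1]:J_b(s)\le h\},\qquad\text{so that}\quad s_\infty(h)=1-e^{-2h}.$$

**Theorem 1 (Exact tradeoff).** *Fix $\rho\in(0,1)$, $h>0$ and $b\in(0,\infty]$ with $\rho\,s_b(h)<t_b$. Let*
$$R^*=-\tfrac12\log\big(1-\rho^2s_b(h)^2\big).$$

1. ***Upper bound.*** *Take any sequence of data in $\mathcal D(\rho,H)$ and $b$-uniform encoders, with $d\to\infty$ and $H/d\to h$. If $\mathrm{Rec}_N\to1$, then $\limsup d^{-1}\log N\le R^*$.*
2. ***Attainment.*** *There are data $P_M\in\mathcal D(\rho,H_M)$, depending only on $\rho$ and with $H_M\to\infty$, for which the following holds. For every $0<R<R^*$, some $b$-uniform encoders with $H_M/d\to h$ have $\mathrm{Rec}_N\to1$ at $N=\lfloor e^{Rd}\rfloor$.*

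The temperature condition holds for every $h$ once $b>\rho/(1-\rho^2)$. Whenever $s_b(h)<1$, enforcing uniformity at a lower temperature strictly reduces $R^*$.

For scale, we evaluate the asymptotic formula at $d=512$, $H=50$ and $\rho=0.9$. Uniformity under the kernel $e^{-100\|u-v\|^2}$ gives $dR^*\approx27$. Exact Gaussianity gives $dR^*\approx6.6$.

### 3.3 The Gaussian ceiling and the CLIP objective

One might hope to recover the loss by changing the dimension. The next theorem allows every $d\ge2$.

**Theorem 2 (Gaussian ceiling).** *Fix $\rho\in(0,1)$.*

1. *For every $\eta>0$ there are $\varepsilon,H_0>0$ with the following property. If $H\ge H_0$, the data lie in $\mathcal D(\rho,H)$, and Gaussian encoders of any dimension have $\mathrm{Rec}_N\ge1-\varepsilon$, then*
$$\log N\le(\kappa(\rho)+\eta)H,\qquad \kappa(\rho)=\sup_{0<s<1}\frac{\log(1-\rho^2s^2)}{\log(1-s)} .$$
*The constant $\kappa(\rho)$ cannot be lowered. If only $B$ is assumed discrete with entropy at most $H$, the bound holds with $\rho^2$ in place of $\kappa(\rho)$.*
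2. *For a universal constant $C$, all Gaussian encoders of data in $\mathcal D(\rho,H)$ satisfy*
$$\mathrm{Rec}_N\le\frac{C(1+\rho H)}{\log N}\qquad(2\le N\le e^H).$$

| $\rho$ | $\to0$ | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $\kappa(\rho)$ | $0.407\rho^2$ | 0.11 | 0.23 | 0.47 | 0.73 |

Table 1: Approximate values of the ceiling.

The CLIP objective has no such ceiling. At inverse temperature $\alpha$, its population form is
$$\mathcal L_{\rm CLIP}=-\alpha\,\mathbb E\langle x,y\rangle+\tfrac12\mathbb E\log\!\int e^{\alpha\langle x,v\rangle}d\mu_T(v)+\tfrac12\mathbb E\log\!\int e^{\alpha\langle u,y\rangle}d\mu_I(u).$$

**Theorem 3 (CLIP attains the full entropy).** *On the data $P_M$, let $d\ge H_M^9$ and $\alpha\ge H_M^4$. Take any encoders whose CLIP loss is within $1$ of its infimum. For every $\eta\in(0,1)$, they have $\mathrm{Rec}_N\to1$ at $N=\lfloor e^{(1-\eta)H_M}\rfloor$.*

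Hence no loss can always produce Gaussian embeddings while matching the retrieval of CLIP. At $\rho=0.9$, the largest Gaussian gallery on these data is smaller than the square root of CLIP's. When $\rho$ is small in terms of $\eta$, Gaussian recall is below $\eta$ already at $e^{\eta H}$ candidates, while CLIP is reliable up to $e^{(1-\eta)H}$.

### 3.4 The tail objective

We now drop all assumptions on the data and ask what remains attainable. For an $\mathbb R^d$-valued encoder $f$, define
$$K(f)^2=\sup_{\theta\ne0}\frac{2\log\mathbb E\,e^{\langle\theta,f\rangle}}{\|\theta\|^2}.$$
The logarithm is the repelling term of CLIP at the query $\theta$. CLIP averages it over queries from the other modality, whereas $K$ takes the worst query. For encoders $f$ of $X$ and $g$ of $Y$ with $0<K(f),K(g)<\infty$, put
$$Z=\frac{\langle f,g\rangle}{\sqrt d\,K(f)K(g)},\qquad \mathcal T_d(z)=\sup_{f,g}\mathbb P(Z\ge z).$$
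Let $\mathrm{Rec}^*_{d}(N)$ be the supremum of $\mathrm{Rec}_N$ over Gaussian encoders of dimension $d$.

**Theorem 4 (Tails characterize Gaussian retrieval).** *There is a universal integer $C$ such that, for all data and $2\le N\le e^d$,*
$$\mathcal T_d\big(C\sqrt{\log N}\big)-\frac C{\log N}\;\le\;\mathrm{Rec}^*_d(N)\;\le\;\mathcal T_d\big(\tfrac12\sqrt{\log N}\big)+\frac C{\log N}.$$
*Moreover, any such $f,g$ can be post-processed separately into Gaussian encoders of dimension $d$ with $\mathrm{Rec}_N\ge\mathbb P(Z\ge C\sqrt{\log N})-C/\log N$.*

This leads to an objective with no distribution-matching constraint:
$$\mathcal L_{\rm tail}(f,g)=\mathbb E\,\psi\Big(\frac{Z}{C\sqrt{\log N}}\Big),\qquad\psi(u)=\min\{1,(2-u)_+\}.$$

**Corollary 1.** *Let $N\ge2$ and $N'=N^{16C^2}\le e^d$. Post-processing any $\delta$-minimizer of $\mathcal L_{\rm tail}$ gives Gaussian encoders with*
$$\mathrm{Rec}_N\ge\mathrm{Rec}_d^*(N')-\delta-2C/\log N.$$

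The tails are essential. Approximate Gaussianity of projections is compatible with the performance of any scoring rule, even one that reads both inputs jointly.

**Theorem 5 (Gaussian projections are free).** *There are universal $C,N_0$ such that the following holds for all $N\ge N_0$, all data and every Borel score $S(X,Y)$. For all sufficiently large $d$, there are encoders into $\mathbb S^{d-1}$ with*
$$\mathrm{Rec}_N\ge\mathrm{Rec}_N(S)-C/\log N .$$
*For every $k$, every $k$-dimensional orthogonal projection of $\sqrt d\,x$ or $\sqrt d\,y$ is within Wasserstein-2 distance $N^{-1/9}\sqrt k$ of $\mathcal N(0,I_k)$.*

Here $\mathrm{Rec}_N(S)$ is the recall when candidates are ranked by $S$.

## 4 CONCLUSION

Gaussian geometry and retrieval conflict, whatever the loss. Maximal correlation and content entropy set a sharp ceiling, and a cost already appears when uniformity is enforced at a finite temperature. The conflict lies in the tails of the embedding law, which diagnostics such as coordinate histograms do not measure.

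These are population results, and we report no experiments. Theorems 1 and 2 are sharp over the class $\mathcal D(\rho,H)$, and particular data may do worse. The range $\rho s_b(h)\ge t_b$ remains open. The constant in Theorem 4 is not explicit, and we give no efficient estimator of $K$. The dimension in Theorem 5 may be very large. Finally, our bounds concern the law of each modality, so they do not apply when only the midpoints of pairs are uniform.

## A THEORETICAL SETTING

Throughout, $G,G'$ are standard Gaussian vectors, and $c,C$ are positive universal constants that may change from line to line.

### A.1 Analytic tools

Let $S_0$ be one coordinate of a uniform point of $\mathbb S^{d-1}$, and let $\mathrm{cap}_d(t)=\mathbb P(S_0\ge t)$.

**Lemma 1 (One spherical coordinate).**

- *(a) $d^{-1}\log\Phi_d(bd)\to\varphi(b)$, locally uniformly in $b\ge0$.*
- *(b) $\Phi_d(\beta)\le e^{\beta^2/2d}$, $\ \mathbb E e^{dS_0^2/4}\le\sqrt2$, and $\mathbb E S_0^{2m}\le2/(d\sqrt m)$ for integers $m\ge1$.*
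- *(c) If $E\ge0$ and $t(E)=(1-e^{-2E/d})^{1/2}$, then $\mathrm{cap}_d(t(E))\ge c\,e^{-E}/\sqrt{1+E}$.*

*Proof.* The density of $S_0$ is $c_d(1-s^2)^{(d-3)/2}$, with $c_d\asymp\sqrt d$. Laplace's method gives (a).

The even moments are $\mathbb ES_0^{2m}=\prod_{j=0}^{m-1}\frac{2j+1}{d+2j}$. They are at most those of $\mathcal N(0,1/d)$, which gives the first two bounds of (b). They are also at most $\frac2d\prod_{j=0}^{m-1}\frac{2j+1}{2j+2}\le2/(d\sqrt m)$.

For (c), let $t'=t(E+1)\le\sqrt{2(E+1)/d}$. Then
$$\mathrm{cap}_d(t(E))\ge\frac{c_d}{t'}\int_{t(E)}^{t'}s(1-s^2)^{d/2-1}ds=\frac{c_d}{t'd}\,(e^{-E}-e^{-E-1}).\qquad\square$$

**Lemma 2 (Uniformity excess).** *The excess $\mathrm{ex}_\beta(\mu)$ is nonnegative and nondecreasing in $\beta>0$. For probability measures $\mu,\nu$,*
$$\int\Big|\frac{\int e^{\beta\langle u,v\rangle}d\nu(v)}{\Phi_d(\beta)}-1\Big|\,d\mu(u)\le\sqrt{(1+\mathrm{ex}_\beta(\mu))\,\mathrm{ex}_\beta(\nu)}.\tag{1}$$

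*Proof.* By the Funk–Hecke formula, the kernel $e^{\beta\langle u,v\rangle}/\Phi_d(\beta)$ has eigenvalue $I_{d/2-1+k}(\beta)/I_{d/2-1}(\beta)>0$ on spherical harmonics of degree $k$. It therefore defines an inner product on signed measures, for which $\mathrm{ex}_\beta(\mu)=\|\mu-\sigma_d\|_\beta^2$. Each Bessel ratio $I_{a+1}/I_a$, $a\ge0$, is increasing (see Yang & Tian, 2023). So each eigenvalue is nondecreasing in $\beta$, and so is the excess.

The left side of (1) equals $\langle\chi\mu,\nu-\sigma_d\rangle_\beta$ for a function $\chi$ with values $\pm1$. The kernel is pointwise positive, so $\|\chi\mu\|_\beta^2\le\|\mu\|_\beta^2=1+\mathrm{ex}_\beta(\mu)$. Apply Cauchy–Schwarz. □

Suppose that the maximal correlation is at most $\rho$. Applying its definition to each coordinate, and then Cauchy–Schwarz, gives for vector-valued $F=F(X)$ and $F'=F'(Y)$
$$\mathbb E\langle F,F'\rangle\le\langle\mathbb EF,\mathbb EF'\rangle+\rho\sqrt{\mathbb E\|F-\mathbb EF\|^2\;\mathbb E\|F'-\mathbb EF'\|^2}.\tag{2}$$
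Averaging over the seeds first shows that (2) also holds when $F,F'$ use private seeds.

We use the Gaussian rate–distortion theorem in two forms (Cover & Thomas, 2006, Chapter 10).

- **(RD1)** If $G\in\mathbb R^d$ and $I(G;A)\le H$, then $\mathbb E\|\mathbb E[G|A]\|^2\le d(1-e^{-2H/d})$.
- **(RD2)** For fixed $h>0$ and $d\to\infty$, there are maps $Q$ taking at most $e^{hd}$ values with $\mathbb E\|G-Q(G)\|^2\le d(e^{-2h}+o(1))$.

### A.2 The data $P_M$

For large $M$, choose a prime $q\in[M^2,2M^2]$ and put $n=q^M$. Define $p$ by $p+(1-p)(M-1)/q=\rho$, so that $p\to\rho$.

Let $\Delta\in\mathbb F_q^M$ be zero with probability $p$. Otherwise let $\Delta=w(1,u,\dots,u^{M-1})$, with $w,u$ independent and uniform in $\mathbb F_q$. This is a lazy version of a standard small-bias distribution (cf. Alon et al., 1992). Its support $\Sigma$ has at most $q^2$ elements.

Let $A_i$ be uniform on $\mathbb F_q^M$ and $B_i=A_i+\Delta_i$, with all $A_i,\Delta_i$ independent, for $1\le i\le M$. The data are
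$$X=A=(A_1,\dots,A_M),\qquad Y=B=(B_1,\dots,B_M).$$
Both are uniform, with entropy $H_M=M\log n=M^2\log q$.

The transition from $A_i$ to $B_i$ is diagonalized by the additive characters. The character indexed by $\xi\ne0$ has eigenvalue
$$p+(1-p)\,\frac{\#\{u:\sum_j\xi_ju^j=0\}}{q}\in[p,\rho].$$
The eigenvalues for $(A,B)$ are products of these numbers and of $1$. Hence $P_M\in\mathcal D(\rho,H_M)$. Also, for every vector-valued function $m$,
$$\mathbb E\langle m(A_i),m(B_i)\rangle\ge p\,\mathbb E\|m(A_i)\|^2.\tag{3}$$

## B THEORETICAL RESULTS FOR THE TRADEOFF

### B.1 Overview and proof strategy

The proof of Theorem 1 has four steps.

- **(S1)** A law with a large mean has a large energy.
- **(S2)** Uniformity and bounded entropy therefore limit the scores of matched pairs.
- **(S3)** Uniformity forces some distractor to score highly.
- **(S4)** Block codes on $P_M$ attain the resulting bound.

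We take $b<\infty$ until stated otherwise.

### B.2 (S1) Energy at a given mean

**Lemma 3.** *Uniformly over laws $\nu$ on $\mathbb S^{d-1}$, with $m$ the mean of $\nu$,*
$$d^{-1}\log(1+\mathrm{ex}_{bd}(\nu))\ge J_b(\|m\|^2)-o(1).$$

*Proof.* Choose a unit vector $e$ with $\langle m,e\rangle=\|m\|$. Write a sample of $\nu$ as $We+\sqrt{1-W^2}\,\omega$, with $\omega$ a unit vector orthogonal to $e$.

Since $W\le1$ and $\mathbb EW=\|m\|$, the interval $[\|m\|-1/d,1]$ contains $W$ with probability at least $1/(2d)$. Some subinterval of length at most $1/d$ therefore has probability at least $1/(4d^2)$. Fix a point $w$ in it.

Condition $\nu$ on this subinterval. The kernel is positive, so the energy grows by a factor of at most $16d^4$. Next replace $W$ by $w$. This moves each point by $O(d^{-1/2})$, and so changes the energy by a factor $e^{O(b\sqrt d)}$. Lemma 2 on $\mathbb S^{d-2}$ now gives
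$$\mathcal E_{bd}[\nu]\ge e^{-o(d)}\,e^{bdw^2}\,\Phi_{d-1}\big(bd(1-w^2)\big).$$
By Lemma 1(a), the left side of the claim is at least $J_b(w^2)-o(1)$. Finally, $w^2\ge\|m\|^2-2/d$, and $J_b$ is increasing and $b$-Lipschitz. □

### B.3 (S2) The score of a matched pair

Let $p_a=\mathbb P(A=a)$. Let $\nu_a$ and $m_a$ be the law and mean of $x$ given $A=a$. Dropping the cross terms and applying Jensen's inequality gives
$$\log\mathcal E_{bd}[\mu_I]\ge\log\sum_ap_a^2\,\mathcal E_{bd}[\nu_a]\ge-H+\sum_ap_a\log\mathcal E_{bd}[\nu_a].$$
Subtract $\log\Phi_d(bd)$ and divide by $d$. By $b$-uniformity, Lemma 3 and convexity,
$$J_b(\mathbb E\|m_A\|^2)\le\mathbb EJ_b(\|m_A\|^2)\le h+o(1).$$
Thus $\mathbb E\|m_A\|^2\le s_b(h)+o(1)$, and the same holds for $\mathbb E[y|B]$. Lemma 3 applied to $\mu_I$ gives $\|\mathbb Ex\|\to0$. The Markov property and (2) then yield
$$\mathbb E\langle x,y\rangle=\mathbb E\big\langle\mathbb E[x|A],\mathbb E[y|B]\big\rangle\le\rho\,s_b(h)+o(1).\tag{4}$$

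### B.4 (S3) The best distractor

**Lemma 4.** *Let the encoders be $b$-uniform, $0<t<t_b$, and $N\ge e^{Rd}$ with $R>r(t)$. Then $\mathbb P(\max_j\langle x,y_j\rangle\ge t)\to1$.*

*Proof.* Choose $b'<b$ and $\eta>0$ such that $t'=t_{b'}$ satisfies $t'-\eta>t$ and $r(t')+b'\eta<R$. Then choose $\gamma>0$ so that $b'\pm\gamma\in(0,b)$ and $|t_{b'\pm\gamma}-t'|<\eta$.

Put $\Lambda_x(a)=\int e^{ad\langle x,v\rangle}d\mu_T(v)$. By Lemma 2, with probability tending to one, $x$ satisfies
$$\tfrac12\le\Lambda_x(a)/\Phi_d(ad)\le\tfrac32\qquad\text{for }a\in\{b'-\gamma,\,b',\,b'+\gamma\}.$$
Fix such an $x$, and tilt $\mu_T$ by the density $e^{b'd\langle x,v\rangle}/\Lambda_x(b')$. By Markov's inequality and Lemma 1(a), the tilted probability of $\langle x,v\rangle>t'+\eta$ is at most
$$\exp\big(d[\varphi(b'+\gamma)-\varphi(b')-\gamma(t'+\eta)+o(1)]\big).$$
This tends to zero, because $\varphi(b'+\gamma)-\varphi(b')\le\gamma t_{b'+\gamma}$. The same argument at $b'-\gamma$ handles $\langle x,v\rangle<t'-\eta$. Undoing the tilt on the remaining event gives
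$$\mu_T\{v:\langle x,v\rangle\ge t\}\ge\tfrac12\Lambda_x(b')e^{-b'd(t'+\eta)}=e^{-d(r(t')+b'\eta+o(1))}.$$
The right side multiplied by $N$ tends to infinity. □

*Proof of Theorem 1, part 1.* Suppose that the bound fails. Along a subsequence, $N\ge e^{Rd}$ with $R>r(t)$ for some $t\in(\rho s_b(h),t_b)$. Lemma 4 and $\mathrm{Rec}_N\to1$ force $\langle x,y\rangle\ge t$ with probability tending to one. Scores are bounded, so this contradicts (4).

Gaussian encoders are $b$-uniform for every finite $b$. Since $s_b(h)\to s_\infty(h)$ and $t_b\to1$, the case $b=\infty$ follows. □

### B.5 (S4) Attainment

*Proof of Theorem 1, part 2.* Put $d_0=\lceil(\log n)/h\rceil$ and $d=Md_0$. Choose $s<s_b(h)$ and $0<t<\rho s$ with $R<r(t)$.

Write $t=t_{b'}$, with $b'<b$. For any $b$-uniform encoders, Lemma 2 gives $\mathbb Ee^{b'd\langle x,y_1\rangle}=(1+o(1))\Phi_d(b'd)$. Therefore
$$\mathbb P\big(\max_j\langle x,y_j\rangle\ge t\big)\le Ne^{-d(r(t)-o(1))}\to0 .$$
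It remains to construct $b$-uniform encoders with $\langle x,y\rangle\ge\rho s-o(1)$ in probability.

**Finite $b$.** Choose $b_1>b$ with $J_{b_1}(s)<h$, and put $\beta_1=b_1d_0$. Draw independent uniform codewords $c_a\in\mathbb S^{d_0-1}$, $a\in\mathbb F_q^M$. Let $\nu_a$ be the law of $\sqrt s\,c_a+\sqrt{1-s}\,\xi$, where $\xi$ is a uniform unit vector orthogonal to $c_a$. Put $\mu_0=n^{-1}\sum_a\nu_a$.

Each cross term of $\mathcal E_{\beta_1}[\mu_0]$ has expected energy $\Phi_{d_0}(\beta_1)$. Hence
$$\mathbb E\,\mathrm{ex}_{\beta_1}(\mu_0)\le\frac{e^{\beta_1s}\,\Phi_{d_0-1}(\beta_1(1-s))}{n\,\Phi_{d_0}(\beta_1)}=e^{d_0(J_{b_1}(s)-h+o(1))}.$$
Fix a codebook that meets this bound. Since $d_0\asymp M\log M$, we have $M\,\mathrm{ex}_{\beta_1}(\mu_0)\to0$.

Let $\varrho_1,\dots,\varrho_M$ be the norms of the $M$ blocks of a uniform point of $\mathbb S^{d-1}$. By chi-square concentration, the event
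$$\Omega=\big\{\max_i|M\varrho_i^2-1|\le d_0^{-1/4}\big\}$$
has probability tending to one. Draw $\varrho$ conditioned on $\Omega$, draw $\omega_i\sim\nu_{A_i}$ independently, and set $x=(\varrho_i\omega_i)_{i\le M}$. Define $y$ from $B$ in the same way, with blocks $\omega_i'$.

Let $\varrho'$ be an independent copy of $\varrho$. For large $M$, we have $bd\varrho_i\varrho_i'\le\beta_1$. The $\omega_i$ are i.i.d. with law $\mu_0$, so monotonicity in Lemma 2 gives
$$\mathcal E_{bd}[\mu_I]=\mathbb E\prod_i\mathcal E_{bd\varrho_i\varrho_i'}[\mu_0]\le(1+\mathrm{ex}_{\beta_1}(\mu_0))^M\;\mathbb E\prod_i\Phi_{d_0}(bd\varrho_i\varrho_i').$$
Without the conditioning, the last expectation would equal $\Phi_d(bd)$. It is therefore at most $\Phi_d(bd)/\mathbb P(\Omega)^2$. Since $\mu_T=\mu_I$, the encoders are $b$-uniform.

Finally, $\langle x,y\rangle=M^{-1}\sum_i\langle\omega_i,\omega'_i\rangle+o(1)$. The summands are bounded and i.i.d., with mean at least $ps$ by (3). Chebyshev's inequality completes this case.

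**The case $b=\infty$.** Choose $h'<h$ with $s<1-e^{-2h'}$. Take the quantizer $Q$ of (RD2) in dimension $d_0$ at rate $h'$. It has $n'=o(n)$ cells.

Represent the cells by consecutive intervals of $[0,1]$, with lengths equal to their Gaussian measures. Also divide $[0,1]$ into $n$ equal intervals, indexed by $a\in\mathbb F_q^M$. To encode $a$, draw a uniform point of its interval, find the corresponding cell, and draw $G$ from the Gaussian law conditioned on that cell. When $a$ is uniform, $G$ is exactly standard Gaussian.

All but at most $n'$ values of $a$ determine $Q(G)$. Estimate $G$ by $Q(G)$ for these values and by zero for the others. By Cauchy–Schwarz,
$$\mathbb E\|G-\mathbb E[G|a]\|^2\le d_0(e^{-2h'}+o(1))+\sqrt{3d_0^2\,n'/n}.$$
So $\mathbb E\|\mathbb E[G|a]\|^2\ge sd_0$ for large $M$.

Encode every $A_i$ and $B_i$ in this way, and concatenate the blocks into $U,V\sim\mathcal N(0,I_d)$. The $M$ block inner products are i.i.d., with mean at least $psd_0$ by (3) and variance at most $3d_0^2$. Thus $\langle U,V\rangle/d\ge\rho s-o(1)$ in probability. Since $\|U\|\|V\|/d\to1$ in probability, normalizing gives the required encoders. □

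## C THEORETICAL RESULTS FOR THE CEILING AND THE CLIP LOSS

### C.1 Proof of Theorem 2

Let the encoders be Gaussian, and write $S=\langle x,y\rangle$. A success with $S<t$ requires every distractor to score below $t$. Hence
$$\mathrm{Rec}_N\le\mathbb P(S\ge t)+e^{-N\,\mathrm{cap}_d(t)}.\tag{5}$$
If $u,v$ are each uniform and $I(u;v)\le H$, the Donsker–Varadhan inequality and Lemma 1(b) give
$$\mathbb E\langle u,v\rangle^2\le\frac4d\big(H+\log\sqrt2\big)\le\frac{4H+2}d.\tag{6}$$

**Part 1.** Put $z=2H/d$ and $s=1-e^{-z}$. Multiplying $x$ by an independent copy of $\|G\|$ produces a standard Gaussian vector, and $(\mathbb E\|G\|)^2\ge d-1$. By (RD1),
$$\mathbb E\|\mathbb E[x|A]\|^2\le\min\Big\{1,\frac{ds}{d-1}\Big\}\le(1+\zeta_H)s .$$
Here $\zeta_H\to0$ as $H\to\infty$, uniformly in $d$. To see this, use the second entry of the minimum when $d\ge\sqrt H$, and the first otherwise. The same bound holds for $\mathbb E[y|B]$.

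By (2), $\mathbb ES\le(1+\zeta_H)g(z)$, where $g(z)=\rho s$. If only $B$ has bounded entropy, take $A=X$ and $g(z)=\rho\sqrt s$ instead. Let $\kappa'$ be $\kappa(\rho)$ in the first case and $\rho^2$ in the second. In both cases
$$g(z)^2\le1-e^{-\kappa'z}.$$
This is the definition of $\kappa$ in the first case, and follows from $(1-s)^{\rho^2}\le1-\rho^2s$ in the second.

Let $t=(1-e^{-(\kappa'+\eta/2)z})^{1/2}$ and $w(z)=\min\{1,\sqrt z\}$. The function $(t-g)/w$ is continuous and positive on $(0,\infty)$. Its lower limit at $0$ is at least $\sqrt{\kappa'+\eta/2}-\sqrt{\kappa'}$, and its limit at infinity is $1-\rho$. So there are $c_1,C_1>0$, depending only on $\rho$ and $\eta$, with
$$t-g\ge c_1w,\qquad g\le t\le C_1w.$$
For $H\ge1$, (6) gives $\mathbb ES^2\le3w^2$, because $I(x;y)\le H$.

Suppose that $\log N>(\kappa'+\eta)H$. Lemma 1(c) with $E=(\kappa'+\eta/2)H$ shows that $N\,\mathrm{cap}_d(t)\to\infty$ as $H\to\infty$, uniformly in $d$. For large $H$, (5) then gives $\mathbb P(S<t)\le2\varepsilon$. By Cauchy–Schwarz,
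$$(1+\zeta_H)g\ge\mathbb ES\ge(1-2\varepsilon)t-\sqrt{6\varepsilon}\,w.$$
It follows that $c_1\le C_1(2\varepsilon+\zeta_H)+\sqrt{6\varepsilon}$. This is false for small $\varepsilon$ and large $H$.

For sharpness, apply Theorem 1 with $b=\infty$ and $h=-\frac12\log(1-s)$. Then $R^*/h=\log(1-\rho^2s^2)/\log(1-s)$, and $s\in(0,1)$ is arbitrary.

**Part 2.** Take $t^2=1-N^{-1/d}$. Lemma 1(c) with $E=\frac12\log N$, together with (5), gives
$$\mathrm{Rec}_N\le\mathbb P(S\ge t)+C/\log N.\tag{7}$$

Suppose first that $d\ge\log N$, so that $t^2\ge(\log N)/(2d)$. The matrix $F=\mathbb E[xx^\top|A]$ has mean $I_d/d$. Also $\mathbb E\|F\|_{\rm F}^2=\mathbb E\langle x,x'\rangle^2$, where $x,x'$ are conditionally i.i.d. given $A$. Since $I(x;x')\le H$, (6) bounds the total variance of $F$ by $(4H+1)/d$. The same holds on the text side. By (2),
$$d\,\mathbb ES^2\le1+\rho(4H+1),$$
and Markov's inequality in (7) proves the claim.

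Suppose now that $d<\log N$. Put $m=\lceil N^{1/d}\rceil$, so that $t^{2m}\ge1/8$ and $d\sqrt m\ge\log N$. Apply (2) to the unit tensors $x^{\otimes2m}$ and $y^{\otimes2m}$. With Lemma 1(b),
$$\mathbb P(S\ge t)\le8\,\mathbb ES^{2m}\le8\big(\mathbb ES_0^{2m}+\rho\big)\le\frac{16}{\log N}+8\rho.$$
Since $\log N\le H$, the claim follows. □

### C.2 Proof of Theorem 3

Write $H=H_M$ and $D=|\Sigma|\le4M^4$.

**A pair with small loss.** Random sign vectors give unit vectors $v_a$, $a\in\mathbb F_q^M$, in dimension $O((HMD)^2\log n)$, with $|\langle v_a,v_{a'}\rangle|\le1/(HMD)$ for $a\ne a'$. Set
$$x=\frac1{\sqrt M}(v_{A_i})_{i\le M},\qquad y=\frac{H\sqrt M}\alpha\Big(\sum_{a:\,B_i-a\in\Sigma}v_a\Big)_{i\le M}.$$
For large $M$, $\|y\|\le HMD/\alpha\le1$. One extra coordinate, on which $x$ vanishes, makes $y$ a unit vector. The total dimension is $O(H^8)\le H^9$.

For any two inputs, matched or not, $\alpha\langle x,y\rangle$ is within $1$ of $H\cdot\#\{i:B_i-A_i\in\Sigma\}$. Matched pairs have count $M$. Given either input, an independent partner has count $M$ with probability $D^Me^{-H}$, and count at most $M-1$ otherwise. Therefore
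$$\inf\mathcal L_{\rm CLIP}\le2+\log(D^Me^{-H}+e^{-H})=-H+o(H),$$
where we used $M\log D\le2H/M$.

**Small loss implies retrieval.** For arbitrary encoders, put
$$Z_I=\alpha\langle x,y\rangle-\log\int e^{\alpha\langle x,v\rangle}d\mu_T(v),$$
and define $Z_T$ symmetrically. Then $\mathcal L_{\rm CLIP}=-\frac12\mathbb E(Z_I+Z_T)$.

The law $P_M$ is at most $e^H$ times the product of its marginals, and the law of $(x,y)$ inherits this bound. Hence $\mathbb Ee^{Z_I}\le e^H$ and $\mathbb Ee^{Z_T}\le e^H$. In particular, $\mathbb EZ_T\le H$ and $\mathbb E(Z_I-H)_+\le1$.

For a near-minimizer, it follows that $\mathbb EZ_I\ge H-o(H)$, and then that $\mathbb E(H-Z_I)_+=o(H)$. So $Z_I\ge(1-\eta/2)H$ with probability tending to one. Given $(x,y)$, a distractor scores at least $\langle x,y\rangle$ with probability at most $e^{-Z_I}$, by Markov's inequality. A union bound finishes the proof. □

## D THEORETICAL RESULTS FOR THE TAIL OBJECTIVE

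### D.1 Cited results

Write $f\preceq g$ if $\mathbb E\phi(f)\le\mathbb E\phi(g)$ for every convex $\phi$.

- **(F1)** (van Handel, 2025, Theorem 1.1.) There is a universal $C_0$ with the following property. If $f$ is centered and $\mathbb P(|\langle\theta,f\rangle|>t)\le2e^{-t^2/2}$ for all unit $\theta$ and all $t\ge0$, then $f\preceq C_0G$.
- **(F2)** (Hua, Song & Tudose, 2026, Proposition 3.3.) Suppose that $f$ is centered and finitely supported, and that $f\preceq(1-\varepsilon)G$ for some $\varepsilon\in(0,1)$. Then there is a coupling with $\mathbb E[G|f]=f$ in which each conditional law of $G$ has a smooth, positive, log-concave density with respect to $\mathcal N(0,I_d)$.
- **(F3)** (Brascamp & Lieb, 1976.) Every law with such a density has covariance at most $I_d$.
- **(F4)** (Latała, 2005.) A matrix with independent centered entries satisfies
$$\mathbb E\|Q\|_{\rm op}\le C\Big[\max_i\Big(\sum_j\mathbb EQ_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EQ_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EQ_{ij}^4\Big)^{1/4}\Big].$$

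### D.2 Proof of Theorem 4 and Corollary 1

**Upper bound.** A uniform unit vector has $K=d^{-1/2}$, by Lemma 1(b) and its covariance. For Gaussian encoders, therefore, $Z=\sqrt d\,\langle x,y\rangle$. Inequality (7) holds for all data, and its threshold satisfies $\sqrt d\,t\ge\frac12\sqrt{\log N}$ when $N\le e^d$. This proves the upper bound.

**Post-processing.** Finiteness of $K(f)$ forces $\mathbb Ef=0$. By Chernoff's bound and (F1), the vector $f_0=f/(2C_0K(f))$ satisfies $f_0\preceq G/2$.

Let $\hat f$ be the conditional expectation of $f_0$ given a finite partition of its range. Then $\hat f\preceq G/2$, and $\hat f\to f_0$ in $L^4$ along refining partitions that generate the Borel sets. Define $\hat g$ in the same way.

Use (F2), with independent seeds, to draw $U$ given $\hat f$ and $V$ given $\hat g$. Both are exactly $\mathcal N(0,I_d)$. Given $(\hat f,\hat g)$, they are independent with means $\hat f,\hat g$. Their conditional covariances $\Gamma,\Gamma'$ are at most $I_d$ by (F3). Hence
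$$\operatorname{Var}\big(\langle U,V\rangle\,\big|\,\hat f,\hat g\big)=\hat f^\top\Gamma'\hat f+\hat g^\top\Gamma\hat g+\operatorname{tr}(\Gamma\Gamma')\le\|\hat f\|^2+\|\hat g\|^2+d.$$
The right side has mean at most $3d/2$. For fine enough partitions, we obtain
$$\mathbb E\Big(\frac{\langle U,V\rangle}{\sqrt d}-\frac Z{4C_0^2}\Big)^2\le2.\tag{8}$$

Set $x=U/\|U\|$ and $y=V/\|V\|$. Consider three bad events.

- The difference in (8) exceeds $\sqrt{\log N}$ in absolute value. This has probability at most $2/\log N$.
- One of $\|U\|^2,\|V\|^2$ exceeds $2d$. This has probability at most $4/d\le4/\log N$.
- Some distractor scores at least $2\sqrt{(\log N)/d}$. By Lemma 1(b), this has probability at most $1/N$.

Outside these events, $Z\ge24C_0^2\sqrt{\log N}$ implies $\langle x,y\rangle\ge\frac52\sqrt{(\log N)/d}$, and retrieval succeeds. This proves the post-processing claim, and hence the lower bound.

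**The corollary.** We have $\mathbf 1_{u<1}\le\psi(u)\le\mathbf 1_{u<2}$. The post-processed recall is thus at least $1-\mathcal L_{\rm tail}(f,g)-C/\log N$. Since $2C\sqrt{\log N}=\frac12\sqrt{\log N'}$, the upper bound at $N'$ gives
$$\inf\mathcal L_{\rm tail}\le1-\mathcal T_d\big(2C\sqrt{\log N}\big)\le1-\mathrm{Rec}_d^*(N')+C/\log N.\qquad\square$$

### D.3 Proof of Theorem 5

We replace the score by a sparse matrix. We then cancel its mean with rare negative entries, which leaves a signal small enough to hide in Gaussian noise.

Put $\delta=(\log N)/N$ and $L=\lceil\log^2N\rceil$. After adjoining seeds and applying the isomorphism theorem for atomless standard probability spaces, we may assume that $X$ and $Y$ are each uniform on $[0,1]$.

**A sparse score.** Let $Y'$ be a distractor, and put $\pi(a,a')=\mathbb P(S(a,Y')\ge S(a,a'))$. Then $\mathrm{Rec}_N(S)=\mathbb E(1-\pi(X,Y))^N$, and $\mathbb P(\pi(a,Y')\le u)\le u$ for all $a$ and $u\ge0$. Define
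$$\lambda=\big\lceil L(1-\pi/\delta)_+\big\rceil\in\{0,\dots,L\}.$$
It is nonzero on a set of Lebesgue measure at most $\delta$.

Suppose that $\pi(X,Y)<\delta$. A distractor can tie or beat $Y$ under $\lambda$ only if $\pi(X,Y')<\pi(X,Y)+\delta/L$. Therefore
$$\mathrm{Rec}_N(\lambda)\ge\mathrm{Rec}_N(S)-(1-\delta)^N-N\delta/L\ge\mathrm{Rec}_N(S)-2/\log N.$$

Approximate $\lambda$ by a continuous function in $L^1$ of the sum of the data law and Lebesgue measure. Sample that function on a $d\times d$ grid and round. For all large $d$, this gives a matrix $\Lambda$ with entries in $\{0,\dots,L\}$ whose step function differs from $\lambda$ with probability at most $N^{-2}$ under both measures. The recall changes by at most $2/N$, and $\Lambda$ has at most $2\delta d^2$ nonzero entries.

Set to zero every row and column with more than $\sqrt\delta\,d$ nonzero entries. The grid indices $i$ of $X$ and $j$ of $Y$ are uniform, and lowering the score of a distractor cannot hurt. So this costs at most $4\sqrt\delta$ in recall.

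**A small operator norm.** Let $W_{ij}$ be i.i.d., equal to $1$ with probability $1-1/L$ and to $-(L-1)$ otherwise. Put $Q_{ij}=\Lambda_{ij}W_{ij}$. These entries are centered and bounded by $L^2$ in absolute value. By (F4) and Markov's inequality, there is a realization such that
$$\|Q\|_{\rm op}\le C_2L^2\delta^{1/4}\sqrt d$$
for a universal $C_2$, and such that a matched pair has $W_{ij}\neq1$ with probability at most $3/L$. Fix it.

We have $Q\le\Lambda$ entrywise. So, with probability at least $\mathrm{Rec}_N(S)-C/\log N$,
$$Q_{ij}=\ell\in\{1,\dots,L\}\quad\text{and every distractor }j'\text{ has }Q_{ij'}\le\ell-1.\tag{9}$$

**The encoders.** Let $\gamma=C_2L^3\delta^{1/4}$, and define
$$u_i=\sqrt{\gamma d}\;e_i,\qquad v_j=\frac L{\sqrt\gamma}\,Qe_j.$$
Then $\langle u_i,v_j\rangle=L\sqrt d\,Q_{ij}$. Both vectors have squared norm at most $\gamma d$ and second-moment matrix at most $\gamma I_d$. Let $x$ and $y$ be the normalizations of $U=u_i+G$ and $V=v_j+G'$.

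Each of these vectors has norm in $\sqrt d\,[1-2\sqrt\gamma,1+2\sqrt\gamma]$, except with probability $2e^{-c\gamma d}$. Also,
$$\langle U,V\rangle-L\sqrt d\,Q_{ij}=\langle U,G'\rangle+\langle G,v_j\rangle.$$
The first term is Gaussian given $U$, and the second is Gaussian given $j$. The probability that $\|U\|\le2\sqrt d$ and their sum exceeds $L\sqrt d/10$ in absolute value is thus at most $4e^{-cL^2}$.

For $N\ge N_0$ and large $d$, these bounds hold for the query and all $N+1$ candidates, except with probability $1/N$. Candidates are ranked by $\langle U,V\rangle/\|V\|$. On the event (9), the matched one wins, because $L\sqrt\gamma\to0$ as $N\to\infty$ and therefore
$$\frac{\ell-0.1}{1+2\sqrt\gamma}>\frac{\ell-0.9}{1-2\sqrt\gamma}\qquad(1\le\ell\le L).$$

**The projections.** Let $\Pi:\mathbb R^d\to\mathbb R^k$ have orthonormal rows. Write
$$\sqrt d\,x-G=\big(\sqrt d/\|U\|-1\big)U+u_i.$$
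When $\|U\|$ lies in the range above, the scalar factor is at most $3\sqrt\gamma$ in absolute value. We also have $\mathbb E\|\Pi U\|^2\le2k$ and $\mathbb E\|\Pi u_i\|^2\le\gamma k$. By Cauchy–Schwarz, the remaining event contributes at most $Cde^{-c\gamma d}$ to the mean square, which is below $\gamma$ for large $d$. Hence
$$\mathbb E\|\Pi\sqrt d\,x-\Pi G\|^2\le C\gamma k\le N^{-2/9}k$$
for $N\ge N_0$. The same argument applies to $y$. □
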